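# A SHORT SELF-CONTAINED PROOF OF EXPONENTIAL CONSISTENCY FOR KOLMOGOROV-SMIRNOV K-MEANS CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the Kolmogorov-Smirnov (KS) K-means algorithms of Wang, Bucci, Liang, Chen and Varshney. The algorithms cluster $M$ sequences of length $n$, drawn from unknown continuous distributions whose pairwise KS distances exceed $D$. A short proof is given that they terminate and err with probability at most $2M\exp(-nD^2/8)$, whether or not the number of clusters is known. This implies both theorems of those authors and removes the dependence on the numbers of clusters and iterations. One event controls the whole run of either algorithm. The only concentration inequality needed, that of Dvoretzky, Kiefer, Wolfowitz and Massart, is also proved, by a comparison of volumes and one-variable calculus.

*Index Terms*— Kolmogorov-Smirnov distance, K-means algorithm, farthest-point initialization, exponential consistency, DKW inequality.

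## 1. INTRODUCTION

In sequence clustering, several samples are observed and one must decide which of them share a generating distribution. Wang, Bucci, Liang, Chen and Varshney [1] treated this problem with a K-means algorithm based on the KS distance, started from the farthest-point initialization of [2, 3]. For $K$ clusters with $K$ known, their main result [1, Theorem 3.1] is that the algorithm terminates and that its error probability after $T$ iterations satisfies

$$P_e\le 2M\big(K^2+3(T+1)(K-1)\big)e^{-nD^2/8}. \tag{1}$$

For a variant that also estimates $K$, they obtained [1, Theorem 4.1]

$$P_e\le \big(4M^2(K+1)+6M(K-1)(T+1)+4TK^2\big)e^{-nD^2/8}. \tag{2}$$

The proofs are sketched in [1], and the method is developed in a more general model in [4]. It splits the error event according to the first step that goes wrong. The pieces are bounded using three auxiliary tail estimates for pairs and triples of sequences. These rest on the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [5] with Massart's constant [6], which is quoted without proof.

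Two lines of earlier work supply ideas used here. First, Ryabko [7, proof of Theorem 1] observed that farthest-point initialization succeeds once a threshold separates within-cluster from between-cluster distances. He used this to prove asymptotic consistency for ergodic processes. Similar separation arguments appear in [8] for single linkage, and in [9, Section 7.6.5] for max-min seeding followed by spatial-median updates. Second, Reeve [10] proved a refinement of Massart's inequality using a reverse martingale with a parameter $\lambda$, which he selects by a saddle-point argument. Le Boudec [11] has announced a further simplification. Only the abstract of [11] was consulted, and no priority over that work is claimed.

This paper simplifies both layers of the analysis. In the clustering layer, Ryabko's observation is applied on the event that every sequence lies within $D/4$ of its own distribution. The three auxiliary estimates and the step-by-step error accounting then become unnecessary. In the concentration layer, Reeve's martingale is replaced by the volume of the cube $[-\lambda,1]^n$, and the saddle-point argument by an explicit value of $\lambda$. None of the cited results is assumed. A reader who grants Massart's inequality, as [1] does, can skip the proof of Lemma 2.1.

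## 2. SYSTEM MODEL

### 2.1. Clustering Problem

The model is that of [1]. Each of the sequences $\mathbf x_1,\dots,\mathbf x_M$ has $n$ i.i.d. real entries, drawn from one of the continuous distributions $p_1,\dots,p_K$. The sequences drawn from $p_k$ form the $k$-th *class*. The $K$ classes are nonempty and make up the *true partition*. Independence between different sequences is not needed. With $d$ the KS distance defined below, we assume that for some $D>0$,

$$d(p_k,p_{k'})>D\qquad\text{whenever }k\ne k'. \tag{3}$$

The error probability $P_e$ after $T$ iterations is the probability that the algorithm's partition at that time differs from the true one. A bound on $P_e$ that decays exponentially in $n$ establishes *exponential consistency*.

### 2.2. Preliminaries of KS Distance

Write $F_p$ for the c.d.f. of a distribution $p$, and $F_{\mathbf x}(a)=\frac1n\#\{i:x_i\le a\}$ for the empirical c.d.f. of a sequence $\mathbf x$. For sequences or distributions $\alpha,\beta$, put

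$$d(\alpha,\beta)=\sup_{a\in\mathbb R}|F_\alpha(a)-F_\beta(a)|.$$

This distance obeys the triangle inequality.

**Lemma 2.1** (DKW-Massart [5, 6]). *If $\mathbf x$ has $n$ i.i.d. entries with continuous distribution $p$, then for every $\epsilon>0$,*

$$P\big(d(\mathbf x,p)>\epsilon\big)\le 2e^{-2n\epsilon^2}.$$

*Proof.* The point $\mathbf u=(F_p(x_1),\dots,F_p(x_n))$ is uniform on $[0,1]^n$. Let $u_{(1)}\le\dots\le u_{(n)}$ be its ordered coordinates. Since $F_p$ is monotone and $F_{\mathbf x}$ is constant between sample points,

$$d(\mathbf x,p)=\max_{1\le r\le n}\max\Big\{\frac rn-u_{(r)},\ u_{(r)}-\frac{r-1}{n}\Big\}.$$

The reflection $u_i\mapsto1-u_i$ exchanges the two families of terms. So, with $t_r=r/n-\epsilon$, it suffices to show that

$$P\big(u_{(r)}<t_r\text{ for some }r\big)\le e^{-2n\epsilon^2}. \tag{4}$$

Only indices with $t_r>0$ contribute, and $r$ ranges over these from now on.

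*Comparing volumes.* Let $A_r$ be the set of points of $\mathbb R^n$ for which $r$ is the largest index with $u_{(r)}<t_r$. These sets are disjoint, and the left side of (4) is $\sum_rP(\mathbf u\in A_r)$.

A point lies in $A_r$ exactly when $r$ of its coordinates are below $t_r$ and the others, in increasing order, are at least $t_{r+1},\dots,t_n$ respectively. Enlarge $[0,1]^n$ to $[-\lambda,1]^n$, where $\lambda>0$. Each of the $r$ low coordinates now ranges freely over $[-\lambda,t_r)$ instead of $[0,t_r)$, and nothing changes for the others. Thus the part of $A_r$ in the larger cube has volume $(1+\lambda/t_r)^rP(\mathbf u\in A_r)$. By disjointness,

$$\sum_r\Big(1+\frac{\lambda}{t_r}\Big)^{r}P(\mathbf u\in A_r)\le(1+\lambda)^n. \tag{5}$$

We shall find $\lambda>0$ such that

$$(t+\epsilon)\log\Big(1+\frac\lambda t\Big)\ge\log(1+\lambda)+2\epsilon^2\qquad\text{for all }t>0. \tag{6}$$

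As $r=n(t_r+\epsilon)$, every coefficient on the left of (5) is then at least $(1+\lambda)^ne^{2n\epsilon^2}$, and (4) follows.

*Choosing $\lambda$.* In the variable $s=\log(1+\lambda/t)\in(0,\infty)$, the left side of (6) equals $\lambda g(s)+\epsilon s$, where $g(s)=s/(e^s-1)$. Since $1-e^{-s}<s$ and $\tanh(s/2)<s/2$,

$$g'(s)=\frac{e^s-1-se^s}{(e^s-1)^2}<0,\qquad g''(s)=\frac{e^s\big(s(e^s+1)-2(e^s-1)\big)}{(e^s-1)^3}>0.$$

Take $\lambda=-\epsilon/g'(4\epsilon)>0$. The convex function $\lambda g(s)+\epsilon s$ then has its minimum at $s=4\epsilon$. Hence (6) needs checking only at the single value $t=\lambda/(e^{4\epsilon}-1)$.

For this $t$, let $h(z)=\log\big(1+t(e^z-1)\big)$ for $z\ge0$. Then $h(0)=0$, $h'(0)=t$ and $h''=h'(1-h')\le\frac14$, so $h(z)\le tz+z^2/8$. Therefore

$$\log(1+\lambda)+2\epsilon^2=h(4\epsilon)+2\epsilon^2\le4\epsilon(t+\epsilon),$$

which is (6) at this $t$. $\square$

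The weights in (5) are those of Reeve's martingale, and the convexity of $g$ corresponds to a concavity property in [10, proof of Lemma 3]. Splitting at an extreme crossing is the classical device behind maximal inequalities. The bound on $h$ is Hoeffding's [12].

**Lemma 2.2.** *Under (3), with probability at least $1-2Me^{-nD^2/8}$, all pairs $i,j$ satisfy*

$$d(\mathbf x_i,\mathbf x_j)\le D/2\iff\mathbf x_i\text{ and }\mathbf x_j\text{ are in the same class}. \tag{7}$$

*Proof.* Apply Lemma 2.1 with $\epsilon=D/4$ to each sequence. Outside an event of probability at most $2Me^{-nD^2/8}$, every sequence is within $D/4$ of its own distribution. By the triangle inequality, two sequences of one class are then within $D/2$ of each other, and two sequences of different classes are more than $D-D/4-D/4=D/2$ apart. $\square$

The rest of the argument is deterministic.

## 3. KNOWN NUMBER OF CLUSTERS

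We restate the algorithms of [1] with their original numbering. During initialization, $\rho(\mathbf x_j)$ denotes the distance from $\mathbf x_j$ to the nearest center chosen so far.

**Algorithm 1** (initialization, $K$ known).

1. Take any sequence as the first center.
2. Until there are $K$ centers, add a sequence that maximizes $\rho$ as a new center.
3. Form one cluster per center by assigning every sequence to a nearest center.

Ties are broken arbitrarily, except that no sequence is chosen twice and each center joins its own cluster. This keeps the clusters nonempty, so that the center update below is defined.

**Algorithm 2** (clustering, $K$ known). Run Algorithm 1, then repeat the following steps until an iteration leaves the partition unchanged.

1. *Center update.* In each cluster $C$, take as center a member $\mathbf c$ that minimizes $\sum_{\mathbf x\in C}d(\mathbf x,\mathbf c)$.
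2. *Cluster update.* If a sequence is strictly closer to another center than to its own, move it to that center's cluster.

**Theorem 3.1.** *Algorithm 2 terminates on every input. Under (3), with probability at least $1-2Me^{-nD^2/8}$, its initial partition is the true one and is never changed. In particular, at termination and after any number $T\ge0$ of iterations,*

$$P_e\le2Me^{-nD^2/8},$$

*and (1) holds.*

*Proof.* Termination follows from the usual descent argument, as in [1]. Give a partition the cost

$$\sum_C\ \min_{\mathbf c\in C}\ \sum_{\mathbf x\in C}d(\mathbf x,\mathbf c).$$

After a center update, this is the total distance from the sequences to their centers. In the cluster update the centers stay in their clusters, and each move strictly lowers that total. So an iteration that changes the partition lowers its cost. There are finitely many partitions, hence the algorithm stops.

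By Lemma 2.2, it remains to prove correctness when (7) holds. In that case, at every stage of the initialization,

$$\rho(\mathbf x_j)>D/2\iff\text{the class of }\mathbf x_j\text{ contains no center yet}. \tag{8}$$

Thus, as long as some class has no center, the next center comes from such a class. Algorithm 1 therefore selects exactly one center from each class.

Whenever there is one center per class, (7) shows that every sequence is strictly closer to the center in its own class than to any other. Hence the initial partition is the true one. A center update on the true partition again gives one center per class, so the cluster update moves nothing. $\square$

## 4. UNKNOWN NUMBER OF CLUSTERS

When $K$ is not given, the algorithms of [1] use the threshold $D/2$ to decide when to stop adding centers and when to merge clusters.

**Algorithm 3** (initialization, $K$ unknown). Proceed as in Algorithm 1, but in step 2 add centers for as long as $\max_j\rho(\mathbf x_j)>D/2$.

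**Algorithm 4** (clustering, $K$ unknown). Run Algorithm 3, then iterate as in Algorithm 2, with the following step between the two updates.

- *Merge step.* Go through the pairs of clusters. If two centers are within $D/2$ of each other, unite their clusters and keep one of the two centers.

A particular rule for the surviving center is specified in [1]. The next result holds for any rule.

**Theorem 4.1.** *Algorithm 4 terminates on every input. Under (3), with probability at least $1-2Me^{-nD^2/8}$, its initial partition is the true one and is never changed. In particular, at termination and after any number $T\ge0$ of iterations,*

$$P_e\le2Me^{-nD^2/8},$$

*and (2) holds.*

*Proof.* Algorithm 3 selects at most $M$ centers, so at most $M-1$ merges ever occur. Once they have ceased, the iterations are those of Algorithm 2, and the same descent argument gives termination.

Now suppose that (7) holds. By (8), Algorithm 3 adds a center exactly when some class has none, and takes it from such a class. It therefore selects one center per class and returns the true partition. After a center update the centers still lie in different classes, so by (7) no merge occurs. As in Theorem 3.1, no sequence moves. Lemma 2.2 completes the proof. $\square$

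## 5. COMPARISON OF BOUNDS

The algorithms are unchanged, so the simulations in [1] apply to them as they stand. Table 1 compares the guarantees.

**Table 1:** Factor multiplying $e^{-nD^2/8}$ in the bound on $P_e$

| | $K$ known | $K$ unknown |
|---|---|---|
| [1] | $2M(K^2+3(T+1)(K-1))$ | $4M^2(K+1)+6M(K-1)(T+1)+4TK^2$ |
| [4], with $\Delta$ in place of $D$ | $M^2(6T+14)$ | $M^2(10T+14)$ |
| This paper | $2M$ | $2M$ |

In the model of [4], a class may contain several distributions. Their KS distances are at most $d_L$ within a class and at least $d_H$ between classes, with $\Delta=d_H-d_L>0$. The threshold is $(d_L+d_H)/2$.

The present proof covers this model too. If every sequence is at distance less than $\Delta/4$ from its own distribution, then (7) holds with that threshold in place of $D/2$. Letting $\epsilon\uparrow\Delta/4$ in Lemma 2.1 gives $P_e\le2Me^{-n\Delta^2/8}$ for both algorithms.

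## 6. REFERENCES

[1] T. Wang, D. J. Bucci Jr., Y. Liang, B. Chen, and P. K. Varshney, "Exponentially consistent K-means clustering algorithm based on Kolmogrov-Smirnov test," in *Proc. IEEE ICASSP*, 2018.

[2] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, pp. 293–306, 1985.

[3] I. Katsavounidis, C.-C. J. Kuo, and Z. Zhang, "A new initialization technique for generalized Lloyd iteration," *IEEE Signal Process. Lett.*, vol. 1, no. 10, pp. 144–146, 1994.

[4] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "K-medoids clustering of data sequences with composite distributions," *IEEE Trans. Signal Process.*, vol. 67, 2019. Bounds quoted from arXiv:1807.11620.

[5] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *Ann. Math. Statist.*, vol. 27, no. 3, pp. 642–669, 1956.

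[6] P. Massart, "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[7] D. Ryabko, "Clustering processes," arXiv:1005.0826, 2010.

[8] B. Singh, A. R. Rajagopalan, and S. Bhashyam, "Exponentially consistent nonparametric linkage-based clustering of data sequences," arXiv:2411.13922, 2024.

[9] L. Feng, "High-dimensional data analysis for elliptically symmetric distributions," arXiv:2604.13944, 2026.

[10] H. W. J. Reeve, "A short proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality," arXiv:2403.16651, 2024.

[11] J.-Y. Le Boudec, "An elementary proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality," arXiv:2607.04387, 2026.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
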